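# Sharpness-Aware Unlearning at Every Forget Ratio: Optimal Test Error above a Retain Weight of One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the test error of NegGrad unlearning, run with sharpness-aware minimization (SAM) or SGD, for two-layer ReLU networks on signal-noise data. Tang and Khanna (2026) bound the error of SAM when the retain weight $\alpha$ is at least the retained fraction $\beta$, and only in the limit $\beta\to1$. We remove the limit. Given class-balanced batches and a pretrained model with memorization of constant order, SAM succeeds for every $\beta$ and every fixed $\alpha\in(1/2,1)$. It erases the memorized noise of every forget sample, and its test error attains the best exponent that any network of this architecture can achieve. The threshold $1/2$ is sharp. Started from the same model, SGD reaches test error at least $1/2$ and never recovers, for every fixed $\alpha\in(0,1)$ and even in its benign regime. We verify our hypotheses for SGD pretraining from random initialization, where SAM unlearning also repairs harmful overfitting.

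## 1 Introduction

A model owner who must delete training data would rather fine-tune than retrain. A common recipe, NegGrad (Kurmanji et al., 2023), descends the retain loss with weight $\alpha$ and ascends the forget loss with weight $1-\alpha$. The two terms act on the same features, so basic questions are delicate. How much data can be forgotten? How large must $\alpha$ be? Does the optimizer change either answer?

Signal-noise models make these questions precise. Take $n$ samples in dimension $d$, with signal strength $\mu$ and noise level $s$. Ordinary gradient training generalizes when $X=n\mu^4/(s^4d)$ is large and fails when it is small (Kou et al., 2023; Chen et al., 2023). Chen et al. show that SAM (Foret et al., 2021) needs much less signal. Tang and Khanna (2026) extend this picture to NegGrad with $\alpha\ge\beta>1/2$. Their Theorem 3.2 gives SGD the same threshold, with limiting error lower bounds of $0.1$ and $0.05$. Their Theorem 3.3 gives SAM error at most $\epsilon$ as $\beta\to1$. At fixed $\beta$ their argument leaves an error of order $1-\beta$, and neither theorem asserts that anything is forgotten.

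We analyze the unlearning trajectory itself and make four contributions.

**Optimal Error at Every Forget Ratio:** For any $\beta$, SAM reaches test error $\exp(-(1-o(1))\mu^2/(2s^2))$. The leading constant cannot be improved.

**Provable Forgetting:** SAM removes the memorized noise of each forget sample without fitting that noise to the opposite label.

**A Sharp Retain Weight:** With balanced batches, SAM succeeds above $\alpha=1/2$ and collapses below it. The threshold does not depend on $\beta$.

**Collapse of SGD:** The benign regime of SGD is transient. After SGD pretraining, early stopping gives an error exponent of at best order $X$, which is far below $\mu^2/s^2$.

## 2 Preliminaries

### 2.1 Data and Model

We use the model of Tang and Khanna (2026). A sample has a uniform label $y\in\{\pm1\}$ and $P\ge2$ patches in $\mathbb R^d$. One patch is $y\boldsymbol\varphi$, and the others are copies of an independent $\boldsymbol\xi\sim\mathcal N(0,\sigma_p^2\mathbf I)$. The training set $\mathcal S$ has $n$ independent samples. Put
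$$\mathbf z=(P-1)\boldsymbol\xi,\quad s=(P-1)\sigma_p,\quad \mu=\|\boldsymbol\varphi\|,\quad D=s^2d,\quad \gamma=\mu^2/D .$$
With $\sigma$ the ReLU and $\sigma'(0)=1$, the network is
$$f(\mathbf W,\mathbf x)=\psi(y\boldsymbol\varphi)+\psi(\mathbf z),\qquad \psi(\cdot)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\,\sigma(\langle\mathbf w_{j,r},\cdot\rangle).$$
Its test error is $\mathcal L^{\rm test}(\mathbf W)=\mathbb P(yf(\mathbf W,\mathbf x)\le0)$.

The *responses* of a filter are $k_{j,r}=\langle\mathbf w_{j,r},j\boldsymbol\varphi\rangle$ and $p_{j,r,i}=\langle\mathbf w_{j,r},\mathbf z_i\rangle$. The margin of sample $i$ is $K_{y_i}+N_i$, where
$$K_j=\frac1m\sum_r\big[\sigma(k_{j,r})-\sigma(-k_{-j,r})\big],\qquad N_i=y_i\psi(\mathbf z_i).$$
The loss is $\ell(u)=\log(1+e^{-u})$. We write $g=-\ell'$ and $g_i=g(K_{y_i}+N_i)$. The function $g$ is decreasing, takes values in $(0,1)$, and satisfies $|(\log g)'|\le1$.

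### 2.2 Unlearning with NegGrad

Split $\mathcal S$ into a retain set $\mathcal R$ and a forget set $\mathcal F$, and let $\beta=|\mathcal R|/n$. Each set is traversed in repeated *passes* without replacement, in batches of a size $B$ that divides $|\mathcal R|$ and $|\mathcal F|$. Step $t$ uses the union $\mathcal I_t$ of one batch from each set, with loss
$$\mathcal L_t(\mathbf W)=\frac1B\sum_{i\in\mathcal I_t}\omega_i\,\ell(y_if(\mathbf W,\mathbf x_i)),\qquad \omega_i=\begin{cases}\alpha,&i\in\mathcal R,\\-(1-\alpha),&i\in\mathcal F.\end{cases}$$

The net weight of class $j$ is $a_{j,t}=B^{-1}\sum_{i\in\mathcal I_t:y_i=j}\omega_i$. A batch is *$\chi$-balanced* if its fraction of positive labels is within $\chi$ of $1/2$. Such batches give $|a_{j,t}-(\alpha-1/2)|\le\chi$, whatever $\beta$ is. By Hoeffding's inequality, any $H$ batches chosen independently of the labels are all $\chi$-balanced with probability at least $1-\delta$ once $B\ge\chi^{-2}\log(2H/\delta)$. If the same batches are reused in each pass, then $H=n/B$.

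**Assumption 2.1** (Scales). Fix $\delta\in(0,1)$ and define
$$\rho=2\sqrt{\frac{\log(6n^2/\delta)}d},\quad \theta=\frac s\mu\sqrt{2\log\frac{6n}\delta},\quad \bar\eta=\frac{\eta D}{mB},\quad h=\frac{\eta\mu^2}m=\bar\eta B\gamma,$$
where $\eta$ is the learning rate. We assume $\max\{n\rho,\ n\gamma,\ \theta,\ \bar\eta\}\le\iota$ for a sufficiently small $\iota$.

These are the usual conditions of large dimension, signal above a logarithmic level, and small learning rate.

**Assumption 2.2** (Pretrained model). For a constant $M\ge1$ and all $j,r,i$, the starting point $\mathbf W^0$ satisfies
$$0\le k^0_{j,r}\le M,\qquad p^0_{j,r,i}\le M,\qquad \frac1m\sum_r\sigma(p^0_{y_i,r,i})\ge\frac1M,\qquad \|(\mathbf w^0_{j,r})^\perp\|\le\frac M\mu .$$
Here $\perp$ denotes projection orthogonal to $\boldsymbol\varphi$.

Thus the model has memorized its samples, and it may or may not have learned the signal.

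### 2.3 Denoising by SAM

SAM performs the update
$$\mathbf W^{t+1}=\mathbf W^t-\eta\nabla\mathcal L_t(\widetilde{\mathbf W}^t),\qquad \widetilde{\mathbf W}^t=\mathbf W^t+\tau\frac{\nabla\mathcal L_t(\mathbf W^t)}{\|\nabla\mathcal L_t(\mathbf W^t)\|_F}.$$
We take $\tau=\lambda\sqrt{mB/D}$ with $\lambda$ constant. SGD has $\widetilde{\mathbf W}^t=\mathbf W^t$. A tilde marks a quantity evaluated at $\widetilde{\mathbf W}^t$. Following Cao et al. (2022), we write
$$\mathbf w^t_{j,r}=\mathbf w^0_{j,r}+j\kappa^t_{j,r}\frac{\boldsymbol\varphi}{\mu^2}+\sum_i\zeta^t_{j,r,i}\frac{\mathbf z_i}D .$$

Chen et al. (2023) observed that in ordinary training the perturbation deactivates the filters that would memorize $\mathbf z_i$. Under NegGrad the direction of the update also depends on $\omega_i$. Let $e_{j,i}=\operatorname{sgn}(jy_i\omega_i)$. We call $(j,r,i)$ *growing* if $e_{j,i}=1$ and *shrinking* otherwise. For a forget sample, own-class filters are shrinking and opposite-class filters are growing.

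**Conventions.** Constants $C,c>0$ and implied constants may depend on $M,\alpha,\lambda$ and on the parameters $Q,\nu,A_1$ introduced below. They never depend on $n,d,m,B,\beta$ or $t$. The upper bound required of $\iota$ is a constant of the same kind, chosen last. We write $a\pm b$ for a number within $b$ of $a$.

## 3 Sharpness-Aware Unlearning at a Fixed Forget Ratio

### 3.1 NegGrad with SGD and SAM

The results of this subsection hold under Assumptions 2.1 and 2.2, for every $\beta\in(0,1)$, on one event of probability at least $1-\delta$. We first identify the updates that SAM blocks.

**Lemma 3.1** (SAM denoises both sets). Fix $\alpha\in(0,1)$, $Q\ge1$ and
$$\lambda\ge \frac{6(M+2)e^{Q+2M+2}}{\min\{\alpha,1-\alpha\}}.$$
Suppose that at all times up to $t$,
$$|K_{+1}-K_{-1}|\le Q\quad\text{and}\quad\theta\max_{j,r}|\kappa_{j,r}|\le Q\iota.\tag{1}$$
At each of these times, a growing triple with $i$ in the current batch and $p_{j,r,i}\ge0$ has $\tilde p_{j,r,i}<0$. Moreover, with $q_i=\|\mathbf z_i\|^2/D$, up to time $t+1$,
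$$0\le\zeta_{j,r,i}\le C\iota\ \ \text{(growing)},\qquad -\sigma(p^0_{j,r,i})-C\iota\le q_i\zeta_{j,r,i}\le0\ \ \text{(shrinking)}.$$

The proof is in App. D.2.1. Tang and Khanna (2026) note that own-class filters stay active on forget samples, and conclude that SAM overfits $\mathcal F$, with coefficients of size $O(\log d)$. Those filters, however, can only lose what they had memorized. Overfitting $\mathcal F$ would require the opposite-class filters, and SAM deactivates them.

**Theorem 3.2** (Collapse of SGD under NegGrad). Fix $\alpha\in(0,1)$ and let all forget batches be $1/4$-balanced. Then SGD has $\mathcal L^{\rm test}(\mathbf W^t)\ge1/2$ for **every** $t\ge C/h$.

**Theorem 3.3** (Optimal unlearning by SAM under NegGrad). Fix $\alpha\in(1/2,1)$, $\nu>0$ and $\lambda\ge\lambda_0(M,\alpha,\nu)$. Let $T$ satisfy $\log(e+hT)\le\iota/\theta$, and suppose $a_{j,t}\ge\nu$ for both $j$ and all $t\le T$. Then the SAM iterates satisfy the following for $t\le T$.

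1. **Signal.** Let $\Psi(u)=u+e^u$. We have $K^t_j=\bar K^t_j\pm C\iota$, where
$$\Psi(\bar K^t_j)=\Psi(K^0_j)+h\sum_{t'<t}a_{j,t'} .$$
Every training sample has loss at most $C/(1+ht)$.

2. **Forgetting.** If $t\ge Cm|\mathcal F|/(\eta D)$, then for all $i\in\mathcal F$ and all $r$,
$$p^t_{y_i,r,i}=\min\{p^0_{y_i,r,i},0\}\pm C\iota,\qquad p^t_{-y_i,r,i}=p^0_{-y_i,r,i}\pm C\iota .$$

3. **Test error.** If $ht\ge1$, then
$$\mathcal L^{\rm test}(\mathbf W^t)\le\exp\left(-\frac{\mu^2}{2s^2}\max\Big\{c,\ 1-\frac C{\log(1+ht)}\Big\}\right).\tag{2}$$

The proofs are in App. D.1 and D.2. The condition on $a_{j,t}$ holds with $\nu=(\alpha-1/2)/2$ for $\nu$-balanced batches. If the pretrained signal is of constant order, individual batches need not be balanced (Remark D.4).

The permitted horizon is exponential in $\mu/(s\sqrt{\log(6n/\delta)})$. In particular, for $\epsilon\le1/2$ the training loss and test error are both at most $\epsilon$ after $O(1/(h\epsilon))$ steps, provided $\mu\ge C\iota^{-1}s\sqrt{\log(6n/\delta)}\log(1/\epsilon)$. No limit in $\beta$ is involved.

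**Lemma 3.4** (Sharpness of the exponent and of the threshold).

1. Every $\mathbf W$ has $\mathcal L^{\rm test}(\mathbf W)\ge\frac12\Phi(-\mu/s)$, where $\Phi$ is the standard normal distribution function.
2. Fix $\alpha\in(0,1/2)$, $\nu>0$ and $\lambda\ge\lambda_0(M,\alpha,\nu)$. If $a_{j,t}\le-\nu$ throughout, then SAM has test error at least $1/2$ at some $t\le C/h$.

The proof is in App. D.3. As $\mu/s\to\infty$, the first bound equals $\exp(-(1+o(1))\mu^2/(2s^2))$, which (2) matches when $ht\to\infty$. The second applies to $\nu$-balanced batches with $\nu=(1/2-\alpha)/2$.

### 3.2 From Random Initialization to Unlearning

We now include pretraining. Fix $A_1\ge1$ and initialize the weights independently from $\mathcal N(0,\sigma_0^2)$. Run SGD on $\mathcal S$ with $1/4$-balanced batches of size $B$ and learning rate $\eta_1$ for $\lceil A_1/\bar\eta_1\rceil$ epochs, where $\bar\eta_1=\eta_1D/(mB)$. Assume
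$$m\ge C\log(n/\delta),\qquad n\ge\log(m/\delta),\qquad \bar\eta_1\le\sigma_0\sqrt D\le c_1\sqrt{n/d},\tag{3}$$
with $c_1=c_1(A_1)$ small. A large enough $A_1$ reaches any prescribed constant training loss.

**Corollary 3.5** (End-to-end comparison). Under Assumption 2.1 and (3), with probability at least $1-3\delta$, the pretrained model satisfies Assumption 2.2 with $M=M(A_1)$. With $X=n\mu^4/(s^4d)$, the following also hold.

1. If $\beta\ge1/2$, then in Theorem 3.2 every iterate, including $\mathbf W^0$, has test error at least $\frac12\Phi(-C\sqrt X)$.
2. If $1-\beta\le c_0(A_1)$, then in Theorem 3.2 some iterate has test error at most $2e^{-cX}$ and has $p_{y_i,r,i}\le2\iota$ for all $i\in\mathcal F$ and all $r$.
3. For any $\beta$, at the times in Theorem 3.3(2), $|p^t_{j,r,i}|\le C\iota$ for all $i\in\mathcal F$ and all $j,r$. Hence forget samples have $|N_i|\le C\iota$, just as fresh samples have $\mathbb E|\psi(\mathbf z)|\le C\iota$.

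The proof is in App. D.4. For small $X$, the pretrained model and all SGD iterates have error at least $0.24$, while SAM forgets $\mathcal F$ and achieves (2). For large $X$, the exponent of SGD is at best of order $X=n\gamma\,\mu^2/s^2\le\iota\mu^2/s^2$. So the two optimizers are separated in the benign regime too.

## 4 Conclusion

Under NegGrad, SAM lets noise responses shrink but does not let them grow. The signal then evolves almost as it would without noise, so it suffices that retain samples outweigh forget samples in each class. SGD instead keeps memorizing the retain set. This suppresses the retain gradients and leaves the ascent term free to destroy the signal.

## A Related Works

### A.1 Unlearning by Ascent

Tang and Khanna (2026) is the closest work. We take the problem from it, but our proofs use none of its results. Zhang et al. (2024) and Mavrothalassitis et al. (2025) analyze failures of ascent in logistic models. Melamed et al. (2025) show that one suitably scaled ascent step unlearns a ReLU network near a KKT point. Chang and Khanna (2026) study linearized descent-ascent near a minimum, including for signal-noise networks. Dolgova et al. (2026) compare the features found by unlearning and by retraining. Our results concern the test error along the full nonlinear NegGrad trajectory.

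### A.2 Signal Learning and SAM

The coefficient decomposition is due to Cao et al. (2022). Our pretraining argument follows Kou et al. (2023) and Chen et al. (2023) in tracking initially active filters. Lemma 3.1 extends the deactivation mechanism of Chen et al. to signed weights and a memorizing starting point. Lemma D.2 uses the known fact that the odd part of a bias-free two-layer ReLU network is linear; see Hajjar and Chizat (2022).

## B Limitations

Our constants grow quickly with $M$ and degenerate as $\alpha$ approaches $0$, $1/2$ or $1$. We verify Assumption 2.2 only for SGD pretraining to a constant loss. The SAM guarantee has a finite horizon, and our radius scales with $\sqrt m$ where that of Tang and Khanna scales with $m$. Their statements also carry no class-balance condition. Finally, we measure forgetting through filter responses and margins, and do not prove statistical indistinguishability from retraining.

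## C Table of Notations

| Symbol | Meaning |
|---|---|
| $k_{j,r},\ p_{j,r,i}$ | Filter responses to signal and noise |
| $K_j,\ N_i$ | Signal and noise parts of the margin |
| $\kappa_{j,r},\ \zeta_{j,r,i}$ | Coefficients accumulated since $\mathbf W^0$ |
| $h,\ \bar\eta$ | Effective step sizes for signal and noise |
| $\omega_i,\ a_{j,t}$ | Signed weight of a sample and of a class |
| $\iota$ | Small parameter of Assumption 2.1 |

## D Detailed Formulations and Proofs

**Lemma D.1** (Kou et al., 2023, Lemma B.4, rescaled). If $d\ge C\log(6n/\delta)$, then with probability at least $1-\delta$, for all $i\ne i'$,
$$\tfrac12\le q_i\le\tfrac32,\qquad|\langle\mathbf z_i,\mathbf z_{i'}\rangle|\le\rho D,\qquad|\langle\mathbf z_i,\boldsymbol\varphi\rangle|\le\theta\mu^2 .$$

We work on this event. By Gershgorin's theorem, the Gram matrices of $(\mathbf z_i)$ and $(\mathbf z_i^\perp)$ have all eigenvalues in $[D/4,2D]$. We call these the *Gram bounds*.

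Let $\mathcal Y^t_{j,r}=\{y\in\{\pm1\}:yj\tilde k^t_{j,r}\ge0\}$, which is never empty. Differentiating $\mathcal L_t$ gives
$$\begin{aligned}\kappa^{t+1}_{j,r}-\kappa^t_{j,r}&=h\sum_{y\in\mathcal Y^t_{j,r}}b_{y,t},\qquad b_{y,t}=\frac1B\sum_{i\in\mathcal I_t:y_i=y}\omega_i\tilde g^t_i,\\ \zeta^{t+1}_{j,r,i}-\zeta^t_{j,r,i}&=\bar\eta\,e_{j,i}|\omega_i|\,\tilde g^t_i\,\sigma'(\tilde p^t_{j,r,i})\,\mathbb 1[i\in\mathcal I_t].\end{aligned}\tag{4}$$
In particular, each $\zeta_{j,r,i}$ is monotone in time. For one filter, the increments between any two times obey
$$|\Delta k-\Delta\kappa|\le\theta\gamma\sum_i|\Delta\zeta_i|,\qquad|\Delta p_i-q_i\Delta\zeta_i|\le\theta|\Delta\kappa|+\rho\sum_{i'}|\Delta\zeta_{i'}|.\tag{5}$$
Since $\sum_{i\in\mathcal I_t}|\omega_i|=B$, a single step has
$$|\Delta\kappa|\le h,\quad\sum_i|\Delta\zeta_i|\le\bar\eta B,\quad|\Delta k-\Delta\kappa|\le\theta h,\quad|\Delta k|\le2h,\quad|\Delta K_j|\le4h.\tag{6}$$

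**Lemma D.2** (Test error from the weights). Let $\mathbf v=\frac1m\sum_{j,r}j\mathbf w_{j,r}$ and $\bar w=\max_{j,r}\|\mathbf w_{j,r}\|$.

(a) If $K_{+1}+K_{-1}\le0$, then $\mathcal L^{\rm test}\ge1/2$.

(b) If $\mathbf v\ne0$, then $\mathcal L^{\rm test}\ge\frac12\Phi\big(-(K_{+1}+K_{-1})/(s\|\mathbf v\|)\big)$.

(c) If $\bar w>0$, then $\mathcal L^{\rm test}\le\exp\big(-\frac12(\min_jK_j/(s\bar w)-\frac12)_+^2\big)$.

*Proof.* The margins of $(y,\mathbf z)=(+1,\mathbf z)$ and $(-1,\mathbf z)$ sum to $K_{+1}+K_{-1}$. If this is nonpositive, one of the two is an error, which gives (a).

The identity $\sigma(u)-\sigma(-u)=u$ gives $K_{+1}+K_{-1}=\langle\mathbf v,\boldsymbol\varphi\rangle$ and $\psi(\mathbf z)-\psi(-\mathbf z)=\langle\mathbf v,\mathbf z\rangle$. So the margins of $(+1,\mathbf z)$ and $(-1,-\mathbf z)$ sum to $\langle\mathbf v,\boldsymbol\varphi+\mathbf z\rangle$. The symmetry of $\mathbf z$ gives (b).

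An error requires $\frac1m\sum_r\sigma(\langle\mathbf w_{-y,r},\mathbf z\rangle)\ge K_y$. The left side is $\bar w$-Lipschitz in $\mathbf z$ and has mean at most $s\bar w/2$. By Gaussian concentration, it exceeds its mean by $u\ge0$ with probability at most $\exp(-u^2/(2s^2\bar w^2))$ (Boucheron et al., 2013, Theorem 5.6). This gives (c). ∎

### D.1 Proof of Theorem 3.2

The noise coefficients of SGD need not stay bounded, so we use monotone quantities in place of coefficient bounds.

**One pass.** Fix a sample $i$ and a pass through its set. The pass has at most $n/B$ steps and visits $i$ once. By (5) and (6), between any two times in it,
$$|\Delta p_{j,r,i}-q_i\Delta\zeta_{j,r,i}|\le\bar\eta(\theta n\gamma+n\rho)\le2\iota\bar\eta,\qquad|\Delta p_{j,r,i}|\le2\bar\eta.\tag{7}$$
Suppose $g_i\ge g_*$ at the visit, for a constant $g_*>0$. A response that is at least $2\bar\eta$ at either end of the pass is nonnegative at the visit. Over the pass it therefore moves by at least $|\omega_i|g_*\bar\eta/4$ in the direction $e_{j,i}$. Hence no term of
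$$V_i=\frac1m\sum_{j,r}e_{j,i}\,\sigma(p_{j,r,i}-2\bar\eta)$$
decreases over such a pass. Over an arbitrary pass, $V_i$ changes by at most $4\bar\eta$, and $\operatorname{sgn}(\omega_i)N_i$ stays within $6\bar\eta$ of the starting value of $V_i$. At time $0$ we have $V_i\ge-M$.

**Constants.** Set
$$g_{\mathcal F}=g(2M+2),\qquad\nu'=\frac{(1-\alpha)g_{\mathcal F}}{16},\qquad A=\frac{M+4}{\nu'}+1,\qquad J=2A+3,$$
and choose $U>0$ with $g(U-J)\le2\nu'$. We show by induction that $K_{\pm1}\le M+1$ at all times. Assume this up to the current time.

**Forget gradients stay large.** Let $i\in\mathcal F$. If a pass starts with $V_i\ge-M$, then $N_i\le M+1$ during it. So $g_i\ge g_{\mathcal F}$, and the next pass also starts with $V_i\ge-M$. Thus $g_i\ge g_{\mathcal F}$ throughout.

**Retain samples become strongly memorized.** Let $i\in\mathcal R$, and call a pass *low* if it starts with $V_i\le U+1$. During a low pass $g_i\ge g(M+U+3)$, so $V_i$ does not decrease.

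By Assumption 2.2, at least $m/(2M^2)$ own-class responses start at or above $1/(2M)$. Each of them rises by $c\bar\eta$ in every pass of the initial run of low passes. That run therefore lasts $O(1/\bar\eta)$ passes, and every later pass starts with $V_i\ge U+1-4\bar\eta$. Consequently $N_i\ge U$ for all $i\in\mathcal R$ from a time $t_{\mathcal R}$ with $ht_{\mathcal R}=O(n\gamma)$.

Each forget batch has at least $B/4$ samples of each class. Hence
$$t\ge t_{\mathcal R},\ \ K^t_y\ge-J\quad\Longrightarrow\quad b_{y,t}\le g(U-J)-\tfrac14(1-\alpha)g_{\mathcal F}\le-2\nu'.\tag{8}$$

**The signal is destroyed.** Up to time $t_{\mathcal R}$, (6) gives $k_{j,r}\le k^0_{j,r}+O(n\gamma)\le M+1$. Let $t_1=\lceil A/h\rceil$. For $t_{\mathcal R}\le t<t_1$, (6) gives $K^t_{\pm1}\ge-2A\ge-J$. By (4), (6) and (8), every $k_{j,r}$ then falls by at least $\nu'h$ per step. At time $t_1$,
$$k_{j,r}\le M+1-\nu'(A-1)=-3,$$
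so $K_{\pm1}\le-3$.

**It does not return.** For $t\ge t_1$ consider
$$\hat K_y=\frac1m\sum_r\big[\sigma(k_{y,r}-2h)-\sigma(-k_{-y,r}-2h)\big]=K_y\pm2h .$$
Suppose $K^t_y\ge-J$. A filter that contributes a nonzero term at time $t$ or $t+1$ has $\langle\mathbf w^t,y\boldsymbol\varphi\rangle>0$, so its set $\mathcal Y^t$ is $\{y\}$. Its response $k$ falls by (8), and hence $\hat K_y$ does not increase. If instead $K^t_y<-J$, then $\hat K_y^{t+1}\le-J+6h\le-2$. Thus $\hat K_y\le-2$ and $K_y\le-1$ from $t_1$ on.

In each phase $K_{\pm1}\le M+1$ holds at the next time, which closes the induction. Lemma D.2(a) proves the theorem. ∎

Since $K_{+1}+K_{-1}=\frac1m\sum_{j,r}k_{j,r}$, we have also shown that
$$K^t_{+1}+K^t_{-1}\le K^0_{+1}+K^0_{-1}+O(n\gamma)\quad\text{for all }t.\tag{9}$$

### D.2 Proof of Theorem 3.3

#### D.2.1 Proof of Lemma 3.1

We induct on time. The hypothesis is that $q_i\zeta\le1/2$ for growing triples and $q_i\zeta\ge-M-1/2$ for shrinking ones. It gives $|\zeta|\le3M$, so by (1) and (5),
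$$p_{j,r,i}=p^0_{j,r,i}+q_i\zeta_{j,r,i}\pm(Q+3M)\iota,\qquad k_{j,r}=k^0_{j,r}+\kappa_{j,r}\pm3M\iota.\tag{10}$$
Thus all $p_{j,r,i}\le M+1$ and $|N_i|\le M+1$. With $g_{\max}=\max_ig_i$ and $G=e^{Q+2M+2}$, it follows that $g_i\ge g_{\max}/G$ for all $i$.

For $i\in\mathcal R$ the own-class triples are growing, so $\frac1m\sum_r\sigma(p_{y_i,r,i})\ge1/(2M)$. At least $m/(4M^2)$ of these filters are therefore active on $\mathbf z_i$.

**Size of the perturbation.** Let $\mathcal I$ and $\mathcal L$ be the current batch and its loss. Put
$$\mathbf u_{j,r}=-\frac{jmB}{g_{\max}}\nabla_{\mathbf w_{j,r}}\mathcal L=\phi_{j,r}\boldsymbol\varphi+\sum_{i\in\mathcal I}y_i\omega_i\frac{g_i}{g_{\max}}\sigma'(p_{j,r,i})\mathbf z_i,\qquad|\phi_{j,r}|\le B .$$
By the Gram bounds and the count of active filters, the noise part of $\mathbf u$ has Frobenius norm between $\frac\alpha{4MG}\sqrt{mBD}$ and $2\sqrt{mBD}$. The signal part has norm at most $\sqrt{2m}B\mu\le\sqrt{2\iota\, mBD}$. So the gradient is nonzero, and
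$$\widetilde{\mathbf w}_{j,r}-\mathbf w_{j,r}=-\frac{j\Gamma}D\mathbf u_{j,r},\qquad\Gamma=\frac{\lambda\sqrt{mBD}}{\|\mathbf u\|_F}\in\Big[\frac\lambda3,\frac{5MG\lambda}\alpha\Big].$$
Taking inner products and using $B\gamma,B\rho\le\iota$, we get for $i\in\mathcal I$
$$\tilde p_{j,r,i}=p_{j,r,i}-\Gamma e_{j,i}|\omega_i|\frac{g_i}{g_{\max}}q_i\sigma'(p_{j,r,i})\pm O(\iota),\qquad\tilde k_{j,r}=k_{j,r}\pm O(\iota).\tag{11}$$
For a growing triple with $p\ge0$, the subtracted term is at least $\lambda\min\{\alpha,1-\alpha\}/(6G)\ge M+2$. Hence $\tilde p<0$.

**Coefficient bounds.** By (4) and (11), a growing coefficient changes only when $-O(\iota)\le p<0$. At its first change, (10) gives $p^0\ge-O(\iota)$. Just before any change, (10) then gives $q_i\zeta\le O(\iota)$, and the change itself is at most $\bar\eta\le\iota$.

A shrinking coefficient changes only when $p\ge-O(\iota)$. After any change, (10) therefore gives $q_i\zeta\ge-p^0-O(\iota)$.

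These are the claimed bounds, and they imply the induction hypothesis at the next time. ∎

#### D.2.2 The Signal Follows the Noiseless Dynamics

Noise can alter a loss derivative only through an active filter, and each such activation moves a monotone bounded coefficient. This bounds the effect of noise over the entire run.

**Lemma D.3.** Under the hypotheses of Lemma 3.1, for $t'\le t$,
$$\kappa^{t'+1}_{j,r}-\kappa^{t'}_{j,r}=h\sum_{y\in\mathcal Y^{t'}_{j,r}}a_{y,t'}\,g(\tilde K^{t'}_y)\pm E_{t'},\qquad\text{where }\sum_{t'\le t}E_{t'}=O(\iota).$$

*Proof.* By (4) we may take $E_{t'}=\frac hB\sum_{i\in\mathcal I_{t'}}|\omega_i|\,|\tilde g_i-g(\tilde K_{y_i})|$. For $i$ in the batch, (11) gives $\tilde p_{j,r,i}\le C$. Hence
$$|\tilde N_i|\le\frac Cm\sum_{j,r}\sigma'(\tilde p_{j,r,i})\le2C,\qquad|\tilde g_i-g(\tilde K_{y_i})|\le\tilde g_i\big(e^{|\tilde N_i|}-1\big)\le\frac{C'\tilde g_i}m\sum_{j,r}\sigma'(\tilde p_{j,r,i}).$$
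Comparing with (4) and using $h=\bar\eta B\gamma$, we obtain
$$E_{t'}\le\frac{C'\gamma}m\sum_{j,r,i}|\zeta^{t'+1}_{j,r,i}-\zeta^{t'}_{j,r,i}| .$$
Each coefficient is monotone and at most $3M$ in absolute value. The sum over time is therefore at most $6MC'n\gamma$. ∎

#### D.2.3 Completing the Proof

Let $Q_0=M+\log(2/\nu)$ and $Q=2Q_0+1$. Note that $\nu<1/2$, because $a_{+1,t}+a_{-1,t}=2\alpha-1$. Take $\lambda_0$ from Lemma 3.1 for this $Q$. Condition (1) holds at time $0$. Suppose it holds up to $t\le T$, and let $t'\le t$.

**Signal activations stabilize.** While $ht'\le1$, (6) and (11) give $\tilde K_{\pm1}\le M+3$. Every main term in Lemma D.3 is positive, so for all $t'\le t$,
$$\kappa^{t'}_{j,r}\ge\nu g(M+3)\min\{ht',1\}-O(\iota).$$
By (10) and (11), all $k_{j,r}$ and $\tilde k_{j,r}$ are at least $-O(\iota)$. Moreover $\mathcal Y_{j,r}=\{j\}$ from a time $t_0$ with $ht_0=O(\iota)$.

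**Solving the recursion.** Define
$$x^{t'}_j=K^0_j+h\sum_{t''<t'}a_{j,t''}\,g(\tilde K_j^{t''})\ge0 .$$
The first $t_0$ steps contribute $O(\iota)$, so Lemma D.3 gives $\kappa^{t'}_{j,r}=x^{t'}_j-K^0_j\pm O(\iota)$ for every $r$. Since $K^0_j=\frac1m\sum_rk^0_{j,r}$, both $K^{t'}_j$ and $\tilde K^{t'}_j$ equal $x^{t'}_j\pm O(\iota)$. Therefore
$$x_j^{t'+1}-x_j^{t'}=h\,(a_{j,t'}\pm O(\iota))\,g(x^{t'}_j).$$
We have $\Psi'=1/g$, and each increment of $x_j$ is at most $h\le\iota$ in size. The mean value theorem gives $\Psi(x^{t'}_j)=\Psi(\bar K^{t'}_j)\pm O(\iota)ht'$. Also
$$1+\nu ht'\le\Psi(\bar K^{t'}_j)\le2e^M+ht',\tag{12}$$
so the ratio of these two values of $\Psi$ is $1\pm O(\iota)$. On $[0,\infty)$ we have $(\log\Psi)'\ge1/2$ and $e^u\le\Psi(u)\le2e^u$. Thus
$$K^{t'}_j=\bar K^{t'}_j\pm O(\iota),\qquad\kappa^{t'}_{j,r}=\bar K^{t'}_j-K^0_j\pm O(\iota),\qquad\bar K^{t'}_j=\log(1+ht')\pm Q_0.\tag{13}$$

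By (6), at time $t+1$ we have $|K_{+1}-K_{-1}|\le2Q_0+O(\iota)\le Q$ and $|\kappa_{j,r}|\le Q\log(e+hT)$. By the choice of $T$ this gives (1), and the induction closes. Part 1 follows from (13), $|N_i|\le M+1$ and $\ell(u)\le e^{-u}$.

**Forgetting.** Fix $i\in\mathcal F$. While $ht\le1$, its perturbed margin at each visit is at most $C$, so $\tilde g_i\ge c$. By (10) and (11), an own-class filter with $p^0+q_i\zeta\ge C\iota$ is active at the perturbed point. Its coefficient then falls by at least $(1-\alpha)c\bar\eta$.

After $O(1/\bar\eta)$ passes through $\mathcal F$ we therefore have $p^0+q_i\zeta\le C\iota$, and monotonicity preserves this. These passes take $t=O(m|\mathcal F|/(\eta D))$ steps. For this $t$ we have $ht=O(|\mathcal F|\gamma)\le1$, as the argument requires. Together with (10) and the coefficient bounds of Lemma 3.1, this proves part 2.

**Test error.** Let $L=\log(1+ht)$, and note that $L\le\iota/\theta\le\iota\mu/s$. The Gram bounds give
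$$\|(\mathbf w^t_{j,r})^\perp\|\le M/\mu+3M\sqrt{2n/D}\le2M/\mu.$$
With (10) and (13), this yields
$$\bar w\le(L+C)/\mu,\qquad\min_jK^t_j\ge L-C.\tag{14}$$
For $ht\ge1$, (12) and (13) also give $\min_jK^t_j\ge c$. Since $\mu/s\ge\max\{L,1\}/\iota$, we obtain, after adjusting constants,
$$\frac{\min_jK^t_j}{s\bar w}-\frac12\ge\frac\mu s\max\Big\{c,\ 1-\frac CL\Big\}.$$
Lemma D.2(c) and $(1-u)_+^2\ge1-2u$ give (2). ∎

**Remark D.4** (Arbitrary batches). Suppose all $k^0_{j,r}\ge1/M$. Let $\pi_j^{\mathcal R},\pi_j^{\mathcal F}$ be the class proportions of the two sets. If $\alpha\pi^{\mathcal R}_j-(1-\alpha)\pi^{\mathcal F}_j\ge\nu$ for both $j$, then Theorem 3.3 holds for every batch size and order.

Indeed, counting visits gives $h\sum_{t'<t}a_{j,t'}\ge\nu ht-hn/B\ge\nu ht-\iota$. So (12) still holds, and $\bar K^t_j\ge K^0_j-\iota$. Add $k_{j,r}\ge1/(2M)$ to the induction hypothesis. This replaces the stabilization step, with $t_0=0$, and ensures $x_j\ge0$. Then (10) and (13) give $k_{j,r}\ge1/M-O(\iota)$, which closes the induction.

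### D.3 Proof of Lemma 3.4

Part 1 follows from Lemma D.2(b) and $\langle\mathbf v,\boldsymbol\varphi\rangle\le\mu\|\mathbf v\|$. The case $\mathbf v=0$ is covered by Lemma D.2(a).

For part 2, let $A=(M+1)/(\nu g(M+1))$ and $t=\lceil A/h\rceil$. By (6), condition (1) holds up to time $t$ with $Q=M+4A+4$. Take $\lambda_0$ from Lemma 3.1 for this $Q$. Every main term in Lemma D.3 is now negative, so $\tilde K_{\pm1}\le M+1$ throughout. Hence
$$k^t_{j,r}\le M-\nu g(M+1)A+O(\iota)<0$$
for all $j,r$, and Lemma D.2(a) applies. ∎

### D.4 Proof of Corollary 3.5

**Initialization.** We use Lemma B.5 of Kou et al. (2023). It states that if $d\ge C\log(mn/\delta)$ and $m\ge C\log(1/\delta)$, then with probability at least $1-\delta$ every initial filter satisfies
$$\|\mathbf w\|^2\le\tfrac32\sigma_0^2d,\quad|\langle\mathbf w,\boldsymbol\varphi\rangle|\le\sigma_0\mu\sqrt{2\log\tfrac{12m}\delta},\quad|\langle\mathbf w,\mathbf z_i\rangle|\le2\sigma_0\sqrt{D\log\tfrac{12mn}\delta}.$$
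By (3) both logarithms are $O(n)$. So initially $\|\mathbf w\|\le2c_1\sqrt{n/D}$, $|k|=O(\iota n\gamma)$ and $|p|=O(\iota)$.

Call an own-class filter *good* for $i$ if its initial response to $\mathbf z_i$ is at least $\sigma_0\sqrt D/2$, and hence at least $\bar\eta_1/2$. Given the data, filters are good independently, each with probability at least $\Phi(-1/\sqrt2)>0.23$. By Hoeffding's inequality, every sample has at least $m/5$ good filters with probability at least $1-\delta$.

**Pretraining.** Equations (4)–(7) apply with $\omega_i=1$, step sizes $\bar\eta_1\le\iota$ and $h_1=\bar\eta_1B\gamma$, and coefficients measured from initialization. Counting steps gives $|\zeta|\le2A_1$ and $|\kappa|\le2A_1n\gamma$. Hence $p_{j,r,i}=q_i\zeta_{j,r,i}\pm O(\iota)$ and $|k_{j,r}|=O(n\gamma)$.

Own-class coefficients are nonnegative. An opposite-class coefficient is nonpositive and moves only while $p\ge0$. Therefore
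$$p_{y_i,r,i}\ge-O(\iota),\qquad|p_{-y_i,r,i}|=O(\iota).\tag{15}$$
The margin of sample $i$ is thus $\frac{q_i}m\sum_r\zeta_{y_i,r,i}\pm O(\iota)\le3A_1+1$, so $g_i\ge g_1:=g(3A_1+1)$.

By (7), a good filter is active at each visit and its response increases over each pass. It ends with $\zeta\ge g_1A_1$. By class balance, every $k_{j,r}$ rises by at least $h_1(g_1/4-\theta)$ per step. With the Gram bounds, the pretrained model satisfies
$$\tfrac15g_1A_1n\gamma\le k^0_{j,r}\le O(n\gamma),\qquad\|(\mathbf w^0_{j,r})^\perp\|=O(\sqrt{n/D}).\tag{16}$$
Since $\sqrt{n/D}\le\sqrt\iota/\mu$, Assumption 2.2 holds with $M=\max\{3A_1+1,\ 11/(g_1A_1)\}$.

To check the training loss, fix $U>0$. Margins are nondecreasing up to $O(\iota)$. If the margin of $i$ never exceeds $U$, its good filters end with $\zeta\ge g(U)A_1$. So every final margin is at least $\min\{U,\ g(U)A_1/10\}-O(\iota)$, which can be made as large as desired.

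**Part 1.** For $i\in\mathcal R$, the noise updates have the same signs in pretraining and unlearning. At every unlearning step, the total coefficient of $\mathbf z_i/D$ in $\mathbf v$ therefore has magnitude at least $g_1A_1/5$. For $c_1\le g_1A_1/100$ and $|\mathcal R|\ge n/2$, the Gram bounds give
$$\|\mathbf v\|\ge\|\mathbf v^\perp\|\ge\frac{g_1A_1}{10}\sqrt{|\mathcal R|/D}-4c_1\sqrt{n/D}\ge c\sqrt{n/D}.$$
By (9) and (16), $K_{+1}+K_{-1}\le Cn\gamma$. Since $n\gamma/(s\sqrt{n/D})=\sqrt X$, Lemma D.2(b) gives the claim.

**Part 2.** Stop after $\lceil4M/((1-\alpha)g_{\mathcal F}\bar\eta)\rceil$ passes through $\mathcal F$, at time $t$. By the one-pass estimate in App. D.1, all own-class forget responses are then at most $2\bar\eta$.

Retain samples only increase $\kappa_{j,r}$. Forget samples have decreased it by at most
$$(1-\alpha)ht\le(8M/g_{\mathcal F})(1-\beta)n\gamma .$$
For $c_0(A_1)\le1/2$ small enough, (6) and (16) give $k^t_{j,r}=\Theta(n\gamma)$. Each sample has been visited $O(1/\bar\eta)$ times, so $|\zeta|=O(1)$ and $\bar w=O(\sqrt{n/D})$. Lemma D.2(c) bounds the error by $\exp(-\frac12(c\sqrt X-\frac12)_+^2)\le2e^{-c'X}$.

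**Part 3.** The bound on the forget responses follows from Theorem 3.3(2) and (15). For a fresh sample, (14) gives $\mathbb E|\psi(\mathbf z)|\le s\bar w\le(L+C)s/\mu=O(\iota)$. ∎
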